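# An approximation algorithm for polynomial and rational parametric optimization problems with nonnegative coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

A parametric optimization problem asks for a good solution for every value of a parameter on which the objective depends. For affine dependence with nonnegative coefficients, Bazgan et al. turn a $\beta$-approximation algorithm for the non-parametric problem into a $(1+\varepsilon)\beta$-approximation algorithm for the parametric problem, using $\mathcal O(\frac1\varepsilon(\log\frac1\varepsilon+\log\frac{\mathrm{UB}}{\mathrm{LB}}+\log\beta))$ calls. Here, LB is a lower bound on the nonzero coefficients and UB is an upper bound on the coefficient sums. We obtain the same guarantee when the value of each solution is a polynomial, or a quotient of two polynomials, of degree at most $d$ with nonnegative coefficients. Our method makes only
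$$\mathcal O\Big(\frac1{\sqrt\varepsilon}\cdot\log(2d)\cdot\log\frac{2\,\mathrm{UB}}{\mathrm{LB}}\Big)$$
calls. If UB/LB exceeds both $\beta^2$ and an absolute constant, this is optimal up to a constant factor among methods that obtain their solutions from such calls. For a fixed number $K$ of parameters, we achieve a dependence of $\varepsilon^{-K/2}\log(2/\varepsilon)$ on the accuracy, with polynomial dependence on $d$. For one parameter, we also treat additive problems whose element costs are polynomials with coefficients of either sign, provided that the costs are nonnegative on the parameter interval.

**Keywords** Parametric optimization · Approximation algorithm · Polynomial parameter dependence · Oracle complexity · Sandwich algorithm

## 1 Introduction

In a parametric optimization problem, each feasible solution $x$ has a value function $f_x(\lambda)$, and a solution is sought for every admissible value of $\lambda$. Most of the literature concerns affine value functions, but other kinds of dependence are common. The present value of a stream of costs is a polynomial in the discount factor, and its degree is the planning horizon. A cost-to-time ratio with parametric costs and times is a rational function.

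Affine problems can be solved exactly by the method of Eisner and Severance (1976). However, super-polynomially many solutions may be needed, for instance for shortest paths (Carstensen 1983) and minimum cost flows (Ruhe 1988). Gajjar and Radhakrishnan (2019) study the corresponding question for shortest paths in planar graphs and with polynomial arc lengths. One therefore looks for a small set that contains an approximate solution for every $\lambda$.

Bazgan et al. (2022, Theorem 1) give a general method for affine value functions on a half-line whose slopes and initial values lie in $\{0\}\cup[\mathrm{LB},\mathrm{UB}]$. Given a $\beta$-approximation algorithm for fixed $\lambda$, it computes a $(1+\varepsilon)\beta$-approximation with
$$\mathcal O\Big(\frac1\varepsilon\log\frac1\varepsilon+\frac1\varepsilon\log\frac{\mathrm{UB}}{\mathrm{LB}}+\frac1\varepsilon\log\beta\Big)\tag{1}$$
calls to this algorithm. Related earlier methods are due to Katoh and Ibaraki (1987) and, for convex Pareto sets, to Diakonikolas and Yannakakis (2008) and Daskalakis et al. (2016). Helfrich et al. (2022) treat $K$ parameters with the $K$-th power of (1) as the number of calls. Nemesch et al. (2026) obtain polynomial bounds for polyhedral parameter sets and negative coefficients. These approximation results concern affine value functions; see Nemesch et al. (2025) for a survey. For a different nonlinear class, namely objectives that interpolate monotonically between norms, Gupta et al. (2025) construct solution sets of size proportional to $1/\varepsilon$.

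A second line of work approximates one convex function on a bounded interval from exact evaluations. There, the sandwich algorithm reaches additive error $\varepsilon$ with $\mathcal O(1/\sqrt\varepsilon)$ evaluations (Burkard et al. 1991; Rote 1992).

For polynomials of degree $d$, two approaches suggest themselves. Treating $\lambda,\dots,\lambda^d$ as independent parameters gives a bound that is exponential in $d$, and it requires an algorithm for instances that correspond to no value of $\lambda$. A geometric grid with ratio $1+\varepsilon/d$ avoids both problems, but its size is proportional to $d/\varepsilon$.

**Our contribution** In Sect. 3, we consider quotients of polynomials of degree at most $d$ with nonnegative coefficients. If the nonzero coefficients are at least LB and the coefficient sums are at most UB, we compute a $(1+\varepsilon)\beta$-approximation with
$$\mathcal O\Big(\frac1{\sqrt\varepsilon}\cdot\log(2d)\cdot\log\frac{2\,\mathrm{UB}}{\mathrm{LB}}\Big)\tag{2}$$
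calls. Thus, passing from affine functions to degree $d$ costs only a factor logarithmic in $d$. For $d=1$, the bound (2) replaces $1/\varepsilon$ in (1) by $1/\sqrt\varepsilon$ and removes the terms $\log\frac1\varepsilon$ and $\log\beta$.

In Sect. 4, we show that (2) is optimal in all three factors simultaneously. This holds for methods that obtain solutions only from the non-parametric algorithm, whenever $\mathrm{UB}/\mathrm{LB}\ge\max\{e^{34},\beta^2\}$. Section 5 treats a fixed number $K$ of parameters. For affine functions, it reduces the factor $\varepsilon^{-K}$ of Helfrich et al. (2022) to $\varepsilon^{-K/2}\log(2/\varepsilon)$. Section 6 gives applications, including additive problems with nonnegative polynomial costs whose coefficients may be negative.

Several of our tools are classical. Logarithmic coordinates come from geometric programming (Duffin et al. 1967), and subtracting a quadratic to obtain concavity is standard in global optimization (Maranas and Floudas 1994). Our refinement step adapts the interval bisection rule of the sandwich algorithm to inexact answers. The main new step shows that, for rational functions of degree $d$, the whole parameter range splits into $\mathcal O(\log 2d)$ pieces of controlled slope and curvature and a cheap remainder.

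## 2 Preliminaries

We consider problems $\Pi$ of the form
$$\min/\max\quad f_x(\lambda):=\frac{p_x(\lambda-\lambda_{\min})}{q_x(\lambda-\lambda_{\min})}\qquad\text{s.t. } x\in X,$$
where $\lambda\in I=(\lambda_{\min},\infty)$ for a rational number $\lambda_{\min}$. After a shift, $\lambda_{\min}=0$.

**Definition 1** Let $\alpha\ge1$. A solution $y$ is *$\alpha$-approximate for $\lambda$* if $f_y(\lambda)\le\alpha f_x(\lambda)$ for all $x\in X$. For maximization, the condition is $\alpha f_y(\lambda)\ge f_x(\lambda)$. An *$\alpha$-approximation* is a finite set $S\subseteq X$ that contains an $\alpha$-approximate solution for every $\lambda\in I$. An *FPTAS* computes a $(1+\varepsilon)$-approximation in time polynomial in the input size and $1/\varepsilon$.

If all value functions are defined at $\lambda=0$, an $\alpha$-approximation covers this value as well, by continuity. Throughout, $\varepsilon\in(0,1]$ is rational.

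**Assumption 1**

(a) The polynomials $p_x$ and $q_x\neq0$ have degree at most $d$, where $d\ge1$ is given. Their $d+1$ coefficients are nonnegative rationals and can be listed in polynomial time.

(b) Rational numbers $0<\mathrm{LB}\le\mathrm{UB}$ can be computed in polynomial time such that, in each of these polynomials, every nonzero coefficient is at least LB and the sum of the coefficients is at most UB.

(c) For a given rational $\beta\ge1$, a routine $\mathrm{ALG}_\beta$ returns a $\beta$-approximate solution for any rational $\lambda\in I$.

Polynomial value functions are obtained by taking $q_x\equiv\mathrm{LB}$, since a common factor does not affect approximation. If UB only bounds the individual coefficients, it can be replaced by $(d+1)\mathrm{UB}$. In particular, the setting of Bazgan et al. (2022) is covered with $d=1$ and UB doubled.

We make three simplifications. First, if $\mathrm{ALG}_\beta$ returns a solution with $p_x=0$, this solution is optimal for all $\lambda$. If it never does, such solutions either do not exist (minimization) or can be deleted (maximization). So we assume $p_x\ne0$ for all $x$. Second, exchanging $p_x$ and $q_x$ turns maximization into minimization, so we only discuss minimization. Third, we divide all coefficients by LB. With
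$$R:=\mathrm{UB}/\mathrm{LB},\qquad L:=\lceil\log_2R\rceil+2,$$
all nonzero coefficients are then at least $1$ and all coefficient sums are at most $R$. Note that $L\ge2$ and $\ln R\le L-2$.

We substitute $\lambda=e^{-t}$. Write each of our polynomials as $p(\lambda)=\lambda^{o(p)}\sum_{j=0}^dc_j\lambda^j$ with $c_0\ge1$, and let $h_p(t):=\ln\sum_jc_je^{-jt}$. With the integer $m(x):=o(p_x)-o(q_x)\in[-d,d]$, we have
$$g_x(t):=\ln f_x(e^{-t})=-m(x)\,t+h_{p_x}(t)-h_{q_x}(t).\tag{3}$$
The derivative of $\ln p(e^{-t})$ is the negative of a weighted mean of the exponents of $p$, so it lies in $[-d,0]$. Hence,
$$|g_x'(t)|\le d\quad\text{for all }t\in\mathbb R.\tag{4}$$
The following lemma shows that the degree influences $h_p$ only near $t=0$.

**Lemma 1** *For $t\ge0$, we have $0\le h_p(t)\le\ln R$. Moreover,*
$$-\omega\le h_p'(t)\le0\quad\text{and}\quad0\le h_p''(t)\le\omega^2$$
*hold for each of the following choices: (i) $\omega=d$; (ii) $\omega=2L/t$ if $t>0$; (iii) $\omega=9/t^2$ if $t\ge2L$.*

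*Proof* The first claim follows from $c_0\ge1$ and $\sum_jc_j\le R$. The numbers $\pi_j:=c_je^{-jt-h_p(t)}$ form a probability distribution with $\pi_j\le c_je^{-jt}$. Its mean is $-h_p'(t)$ and its variance is $h_p''(t)$. It thus suffices to show that $M:=\sum_jj^2\pi_j\le\omega^2$. This is clear for (i).

For (ii), the indices with $jt\le L$ contribute at most $L^2/t^2$ to $M$. Since $z^2e^{-z}$ decreases for $z\ge2$, the other indices contribute at most $\sum_jc_jL^2e^{-L}/t^2\le L^2/t^2$.

For (iii), we have $t\ge4$, so $j^2e^{-jt}\le e^{-t}$ for all $j\ge1$. Therefore, $M\le Re^{-t}\le e^{-t/2}\le81/t^4$, where we use $t^4e^{-t/2}\le(8/e)^4<81$. □

## 3 A general approximation method

It suffices to describe the method for $\lambda\in(0,1]$, that is, for $t\ge0$. Indeed, the polynomials $\lambda^dp_x(1/\lambda)$ and $\lambda^dq_x(1/\lambda)$ satisfy Assumption 1 with the same bounds, and their quotient is $f_x(1/\lambda)$. A second run on this instance covers $[1,\infty)$.

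We explain the algorithm first and then prove the results needed for its analysis. Let $\eta:=\varepsilon/12$. The algorithm begins by computing a *reference solution* $x_0$ for a very small value of $\lambda$. Any later answer that is worse than $x_0$ is replaced by $x_0$. This rules out answers whose slopes are far from that of $x_0$ (see Lemma 2).

The $t$-axis is then divided into *blocks* $[T_i,T_{i+1}]$ for $i=0,\dots,J-1$. With $D:=2^{\lceil\log_2d\rceil}$, we set $T_0:=0$ and $T_i:=2^iL/D$ for $i\ge1$. The index $J$ is the first one with $T_J\ge2L+\log_2(1/\eta)$. For block $i$, define
$$\Delta_i:=T_{i+1}-T_i,\qquad\theta_i:=\begin{cases}2L&\text{if }T_i<2L,\\9/T_i&\text{otherwise,}\end{cases}\qquad\kappa_i:=\theta_i^2+4\theta_i+2\eta.$$
We parametrize the block by $t(s):=T_i+s\Delta_i$ for $s\in[0,1]$ and work with the functions
$$u_x(s):=g_x(t(s))-\tfrac12\theta_i^2s^2.$$
The quadratic term is the same for all solutions, so it does not affect comparisons between them.

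A *probe* at $s\in[0,1]$ makes one call to $\mathrm{ALG}_\beta$ and consists of the following steps.

1. Choose a rational $\lambda>0$ with $|\ln\lambda+t(s)|\le\eta/(2d)$. Let $y$ be whichever of $\mathrm{ALG}_\beta(\lambda)$ and $x_0$ has the smaller value at $\lambda$.
2. Compute rationals $v$ and $\sigma$ with $|v-u_y(s)|\le\eta$ and $|\sigma-u_y'(s)|\le\eta$.
3. Return $y$ and the line $\ell(s'):=v+2\eta+\sigma(s'-s)$.

In each block, the algorithm probes a coarse grid and then bisects intervals in rounds. An interval is bisected if the lower envelope of the known lines bends too much on it. Since the answers are only approximate, their slopes need not be monotone in $s$. For this reason, all tests of a round use one common envelope.

**Algorithm 1** An approximation algorithm for $\lambda\in(0,1]$

```
input : An instance satisfying Assumption 1, 0 < ε ≤ 1
output: A ((1+ε)·β)-approximation for the range (0,1]

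 1  Compute LB and UB;  η ← ε/12;  x_0 ← ALG_β(1/(2βR²))
 2  for i = 0, …, J−1 do
 3      n ← ⌈√(κ_i/η)⌉
 4      Probe at 0, 1/n, …, 1
 5      Q ← {[0,1/n], …, [(n−1)/n,1]}
 6      while Q ≠ ∅ do                               /* one round */
 7          G ← minimum of the lines obtained so far in block i
 8          Q' ← ∅
 9          foreach [l,r] ∈ Q do
10              c ← (l+r)/2
11              if G(c) − (G(l)+G(r))/2 > η then
12                  Probe at c;  Q' ← Q' ∪ {[l,c],[c,r]}
13          Q ← Q'
14  return the set S of all solutions returned by probes
```

The first lemma explains the role of $x_0$. Let $m:=\max_{x\in X}m(x)$. The algorithm does not need to know this number.

**Lemma 2** *Let $x_0$ be $\beta$-approximate for some $\lambda_0\le1/(2\beta R^2)$. Then $m(x_0)=m$. Moreover, if $t\ge0$ and $g_y(t)\le g_{x_0}(t)+1$, then $(m-m(y))\,t<2L$.*

*Proof* Let $m(x)=m$. By (3) and Lemma 1,
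$$g_y(t)-g_x(t)\ge(m-m(y))\,t-2\ln R\quad\text{for all }y\in X,\ t\ge0.\tag{5}$$
If $m(x_0)\le m-1$, then (5) with $y=x_0$ and $t=-\ln\lambda_0$ gives $g_{x_0}(t)-g_x(t)\ge\ln(2\beta)$, a contradiction. We may therefore use (5) with $x=x_0$, which yields $(m-m(y))\,t\le2\ln R+1<2L$. □

Next, we collect the properties of probes. Let $\delta:=\ln\beta+4\eta$.

**Lemma 3** *In block $i$, all functions $u_x$ are concave on $[0,1]$. If a probe at $s$ returns $y$ and $\ell$, then:*

*(i) $u_y\le\ell$ on $[0,1]$;*

*(ii) $\ell(s)\le u_x(s)+\delta$ for all $x\in X$;*

*(iii) the slope of $\ell$ lies in an interval of length $\kappa_i$ that is the same for all probes in the block.*

*Proof* We have $\Delta_0d\le2L$ and $\Delta_i=T_i$ for $i\ge1$. Apply Lemma 1 with choice (i) if $i=0$, choice (ii) if $0<T_i<2L$, and choice (iii) otherwise. This gives
$$-\theta_i\le\Delta_ih_p'\le0\quad\text{and}\quad0\le\Delta_i^2h_p''\le\theta_i^2\tag{6}$$
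throughout the block. Thus, $u_x''\le\Delta_i^2h_{p_x}''-\theta_i^2\le0$. On $[0,1]$, the line $\ell$ lies above the tangent of $u_y$ at $s$, which proves (i).

The solution $y$ is $\beta$-approximate and no worse than $x_0$ at the chosen value $\lambda$. For $t=t(s)$, it follows from (4) that
$$g_y(t)\le g_x(t)+\ln\beta+\eta\ \text{ for all }x\in X,\qquad g_y(t)\le g_{x_0}(t)+\eta.\tag{7}$$
Since $\ell(s)\le u_y(s)+3\eta$, we obtain (ii).

For (iii), we first show that $0\le(m-m(y))\Delta_i\le2\theta_i$. For $i=0$, this follows from $m-m(y)\le2d$. For $i\ge1$, we have $\Delta_i\le t$, so (7) and Lemma 2 give $(m-m(y))\Delta_i<2L$. This suffices if $T_i<2L$. If $T_i\ge2L$, it forces the integer $m-m(y)$ to be zero. By (3) and (6), we now have
$$u_y'(s)+m\Delta_i=(m-m(y))\Delta_i+\Delta_i\big(h_{p_y}'(t)-h_{q_y}'(t)\big)-\theta_i^2s\ \in\ [-\theta_i-\theta_i^2,\ 3\theta_i].$$
Rounding the slope lengthens this interval by at most $2\eta$. □

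These properties determine both the cost and the accuracy of the bisection.

**Proposition 1** *In block $i$, Algorithm 1 makes at most $\frac32\lceil\sqrt{\kappa_i/\eta}\,\rceil+1$ probes. For all $t$ in the block and all $x\in X$,*
$$\min_{y\in S}g_y(t)\le g_x(t)+\ln\beta+6\eta.$$

*Proof* Consider round $j\ge0$. The intervals in $Q$ have length $2^{-j}/n$ and disjoint interiors. Since $G$ is concave, each of them satisfies
$$G(c)-\frac{G(l)+G(r)}2\le\frac{r-l}4\big(G'_+(l)-G'_-(r)\big),$$
where $G'_\pm$ are the one-sided derivatives. The left-hand side is nonnegative. By concavity and Lemma 3(iii), the slope differences on the right sum to at most $\kappa_i$. Hence, the number of intervals bisected in round $j$ is at most
$$\frac{2^{-j}\kappa_i}{4n\eta}\le\frac{2^{-j}n}4.$$
The loop therefore ends after $\mathcal O(\log2n)$ rounds and makes at most $n/2$ probes in addition to the initial $n+1$.

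Every $s\in[0,1]$ lies in an interval $[l,r]$ that is not bisected. Let $G$ be the envelope used when this interval is tested, and let $A$ be the affine function that agrees with $G$ at $l$ and $r$. Both endpoints were probed before that round. Lemma 3(ii) gives $A\le u_x+\delta$ at $l$ and $r$, and the concavity of $u_x$ extends this to $[l,r]$.

The function $G-A$ is concave and nonnegative on $[l,r]$, vanishes at both endpoints, and is at most $\eta$ at $c$. The midpoint $c$ is a convex combination of $s$ and an endpoint in which $s$ has weight at least $1/2$. Thus, $(G-A)(s)\le2\eta$. With Lemma 3(i), we conclude that
$$\min_{y\in S}u_y(s)\le G(s)\le u_x(s)+\delta+2\eta.$$
Adding $\theta_i^2s^2/2$ to both sides completes the proof. □

Beyond the last block, no further calls are needed.

**Proposition 2** *Let $y$ be returned by the probe at $s=1$ in block $J-1$. Then $g_y(t)\le g_x(t)+\ln\beta+3\eta$ for all $t\ge T_J$ and all $x\in X$.*

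*Proof* Since $T_J\ge2L$, Lemma 2 and (7) imply $m(y)=m$. Hence,
$$g_y(t)-g_x(t)=(m(x)-m)\,t+h_{p_y}(t)+h_{q_x}(t)-h_{q_y}(t)-h_{p_x}(t).$$
The first three terms are nonincreasing in $t$. Each of the last two increases by at most $\eta$ on $[T_J,\infty)$, because
$$\ln c_0\le h_p(t)\le h_p(T_J)\le\ln c_0+Re^{-T_J}\le\ln c_0+\eta.$$
The claim now follows from (7) at $t=T_J$. □

We can now prove our main result.

**Theorem 1** *Under Assumption 1, a $((1+\varepsilon)\beta)$-approximation can be computed with*
$$\mathcal O\Big(\frac1{\sqrt\varepsilon}\cdot\log(2d)\cdot\log\frac{2\,\mathrm{UB}}{\mathrm{LB}}\Big)$$
*calls to $\mathrm{ALG}_\beta$. Its cardinality satisfies the same bound. The remaining running time is polynomial in the input size and $1/\varepsilon$.*

*Proof* Run Algorithm 1 for $(0,1]$ and for $[1,\infty)$, and take the union of the outputs. By Propositions 1 and 2, the approximation factor is at most $\beta e^{6\eta}=\beta e^{\varepsilon/2}\le(1+\varepsilon)\beta$.

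There are $1+\log_2D=\mathcal O(\log2d)$ blocks with $T_i<2L$. Each has $\kappa_i=\mathcal O(L^2)$ and needs $\mathcal O(L/\sqrt\varepsilon)$ probes. The remaining $\mathcal O(\log(2/\varepsilon))$ blocks start at $T_i=2^k\cdot2L$ for $k=0,1,\dots$, so $\kappa_i=\mathcal O(2^{-k})+2\eta$. Such a block needs $\mathcal O(1+2^{-k/2}/\sqrt\varepsilon)$ probes, and these numbers sum to $\mathcal O(1/\sqrt\varepsilon)$. This proves the bound on the number of calls.

We have $T_J=\mathcal O(\log(2R/\varepsilon))$, $|g_y'|\le d$, and $|g_y''|\le d^2$. A probe can therefore be carried out by evaluating polynomials and their derivatives at rational approximations of $e^{-t}$ with $\mathcal O(\log(2dR/\varepsilon))$ bits and approximating one logarithm. The envelopes and the tests in line 11 involve only rational lines and are computed exactly. □

**Corollary 1** *Suppose that Assumption 1(a) and (b) hold. If the non-parametric problem has a polynomial-time exact algorithm or an FPTAS, then $\Pi$ has an FPTAS whose number of calls is bounded by (2).*

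*Proof* Apply Theorem 1 with accuracy $\varepsilon/3$ and $\beta=1+\varepsilon/3$. □

**Remark 1** When polynomials are maximized, the reductions above produce numerators with a single term. Then every $g_x$ is concave by (3), so the terms involving $\theta_i^2$ can be dropped from $u_x$ and $\kappa_i$. The number of calls becomes $\mathcal O(\log(2d)\sqrt{L/\varepsilon})$.

## 4 Necessary cardinality

In this section, we show that Theorem 1 is tight. The lower bound counts solutions, so it applies to every method that outputs only solutions returned by $\mathrm{ALG}_\beta$, including randomized methods.

**Theorem 2** *Let $d\ge1$, and let $\beta\ge1$ and $R\ge\max\{e^{34},\beta^2\}$ be rational. There are a minimization instance with polynomial value functions and a routine $\mathrm{ALG}_\beta$ that satisfy Assumption 1 with $\mathrm{UB}/\mathrm{LB}=R$ and have the following property. Every $((1+\varepsilon)\beta)$-approximation consisting of solutions returned by $\mathrm{ALG}_\beta$ has cardinality at least*
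$$\frac{\max\{1,\lfloor\log_4d\rfloor\}\cdot\ln R}{30\sqrt\varepsilon}.$$
*For $\beta=1$, the bound holds for every $(1+\varepsilon)$-approximation.*

*Proof* Let $H:=\frac12\ln\frac R{2\beta}$. The assumption on $R$ gives $H\ge8$ and $H\ge\frac15\ln R$. Choose a finite set $Z$ of at least $H/(6\sqrt\varepsilon)$ rationals whose logarithms lie in $[H/2,H]$ and differ pairwise by at least $2\sqrt\varepsilon$. Such a set is obtained by slightly perturbing a grid of logarithms with spacing $3\sqrt\varepsilon$. Further, let
$$r:=\lfloor\log_4d\rfloor,\qquad k:=4^r/2,\qquad\Sigma:=\{k\cdot4^{-i}:0\le i<\max\{1,r\}\}.$$
For $\sigma\in\Sigma$, both $k+\sigma$ and $k-\sigma$ are integers in $[0,d]$. For each $(\sigma,z)\in\Sigma\times Z$, we introduce an *original* solution with
$$f_{\sigma,z}(\lambda)=z^{-1}\lambda^{k+\sigma}+z\lambda^{k-\sigma}=2\lambda^k\cosh(\sigma\ln\lambda-\ln z).$$
If $\beta>1$, we also add a copy with value function $f_{\sigma,z}/\beta$. All nonzero coefficients are at least $e^{-H}/\beta$, and all coefficient sums are at most $2e^H$. Since $2\beta e^{2H}=R$, we can take LB to be the smallest nonzero coefficient and $\mathrm{UB}=R\cdot\mathrm{LB}$. The routine returns a best original solution, which is $\beta$-approximate.

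Fix $(\sigma,z)$ and let $\lambda=z^{1/\sigma}$. The optimal value at $\lambda$ is $2\lambda^k/\beta$. Any other original solution $(\sigma',z')$ has value $2\lambda^k\cosh\xi$, where $\xi=\frac{\sigma'}\sigma\ln z-\ln z'$. There are three cases:

- If $\sigma'=\sigma$, then $|\xi|\ge2\sqrt\varepsilon$ by the choice of $Z$.
- If $\sigma'\ge4\sigma$, then $\xi\ge2H-H\ge2$.
- If $\sigma'\le\sigma/4$, then $\xi\le H/4-H/2\le-2$.

In each case, $\cosh\xi\ge1+2\varepsilon$. Thus, $(\sigma,z)$ is the only original solution that is $((1+\varepsilon)\beta)$-approximate for $\lambda$, and all $|\Sigma|\cdot|Z|$ original solutions are needed. □

Taking reciprocals gives the same bound for maximizing rational functions. The next example shows that, in Theorem 1, nonnegativity of the coefficients cannot be weakened to positivity of the values.

**Example 1** Let $X=\{1,\dots,M\}$ and minimize $f_x(\lambda)=M(\lambda-x)^2+1$. The coefficients are integers with $\mathcal O(\log M)$ bits. At $\lambda=x$, solution $x$ has value $1$ and all others have value greater than $M$. Hence, even an $M$-approximation must contain all $M$ solutions.

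## 5 Several parameters

Now let $I=(0,\infty)^K$ for a constant $K$. We keep Assumption 1, where $p_x$ and $q_x$ have degree at most $d$ in each variable and thus $(d+1)^K$ coefficients. The three simplifications of Sect. 2 still apply. In this section, $\eta:=\varepsilon/16$, we identify $t\in\mathbb R^K$ with $\lambda=(e^{t_1},\dots,e^{t_K})$, and $g_x(t):=\ln f_x(\lambda)$. Constants may depend on $K$.

As in Helfrich et al. (2022), we first pass to a compact parameter set. We do so by replacing $t$ with a short vector that behaves alike on small integer vectors, an idea familiar from Frank and Tardos (1987). Let
$$\Lambda:=\lceil\log_2(2\beta R^2/\eta)\rceil,\qquad B:=K!\,(2d)^{K-1}\Lambda.$$

**Lemma 4** *Let $1\le\gamma\le2\beta$. For each $t\in\mathbb R^K$, there is some $t'\in[-B,B]^K$ such that every $\gamma$-approximate solution for $t'$ is $((1+2\eta)\gamma)$-approximate for $t$.*

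*Proof* For each $w\in W:=\{-2d,\dots,2d\}^K$, impose the constraint $w^\top t'=w^\top t$ if $|w^\top t|\le\Lambda$, and the constraint $w^\top t'\ge\Lambda$ if $w^\top t>\Lambda$. Since $W=-W$, this also forces $w^\top t'\le-\Lambda$ whenever $w^\top t<-\Lambda$. The resulting polyhedron contains $t$ and contains no line, so it has a vertex $t'$. By Cramer's rule, $t'\in[-B,B]^K$.

Let $y$ be $\gamma$-approximate for $t'$, and let $x\in X$. Among the exponent vectors $v$ occurring in $p_xq_y$, choose one that maximizes $v^\top t$. Divide $p_yq_x$ and $p_xq_y$ by the monomial $\lambda^v$, and call the results $P$ and $P^*$. Both are sums of terms $c_we^{w^\top t}$ with $w\in W$, $c_w\ge1$, and $\sum_wc_w\le R^2$.

By the choice of $v$, we have $P^*(t)\ge1$. Moreover, each $w$ in $P^*$ satisfies $w^\top t\le0$ and hence $w^\top t'\le0$. It follows that
$$P(t')\le\gamma P^*(t')\le2\beta R^2<e^\Lambda,$$
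so no $w$ in $P$ has $w^\top t>\Lambda$. In both sums, the terms with $|w^\top t|\le\Lambda$ agree at $t$ and $t'$. The other terms add up to at most $R^2e^{-\Lambda}\le\eta$ at either point. Therefore,
$$P(t)\le P(t')+\eta\le\gamma(P^*(t)+\eta)+\eta\le(1+2\eta)\gamma P^*(t).\qquad\square$$

We divide $[-B,B]^K$ into $(2Bd)^K$ cubes of side length $1/d$. On one such cube, write $t(s)=t^0+s/d$ for $s\in[0,1]^K$ and set
$$u_x(s):=g_x(t(s))-\tfrac K2\|s\|^2.$$
With respect to $s$, the gradient and the Hessian of the logarithm of $p_x$ or $q_x$ are the mean and the covariance matrix of a random vector in $[0,1]^K$. Hence, $u_x$ is concave and $\|\nabla u_x\|_\infty\le K+1$.

Probes are defined as in Sect. 3, but without $x_0$. We use accuracy $\eta/(2dK)$ for each $\ln\lambda_i$ and accuracy $\eta/K$ for each partial derivative. The proofs of Lemma 3(i) and (ii) then apply to the affine functions $\ell$ returned by probes. The gradients of all $\ell$ and all $u_x$ have maximum norm at most $\kappa:=K+2$.

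The next proof adapts the nearest-point construction of Dudley (1974) and Bronshteyn and Ivanov (1975). It runs an approximation algorithm inside the ellipsoid method, as do Carr and Vempala (2002). We use the central-cut method of Grötschel et al. (1988, Sect. 3.2). Given a halfspace whose boundary passes through the current center, one step produces a rational ellipsoid that contains the corresponding half of the current one. The volume shrinks by a factor of at most $e^{-1/(5K)}$ per step, and polynomially many steps take polynomial time.

**Proposition 3** *On each cube, $\mathcal O(\eta^{-K/2}\log(1/\eta))$ probes suffice to find a set $S$ with $\min_{y\in S}u_y(s)\le u_x(s)+\ln\beta+6\eta$ for all $s\in[0,1]^K$ and all $x\in X$.*

*Proof* Choose a rational grid $Z\subseteq[-1,2]^K$ of size $\mathcal O(\eta^{-K/2})$ such that every point of $[-1,2]^K$ is within Euclidean distance $\sqrt{2\eta/\kappa}$ of $Z$. Let $u:=\inf_xu_x$ and $\delta:=\ln\beta+4\eta$. For $z\in Z$, define
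$$\Phi_z(s):=\tfrac\kappa2\|s-z\|^2,\qquad v(z):=\sup_{s\in[0,1]^K}\big(u(s)+\delta-\Phi_z(s)\big).$$
We first show that $\mathcal O(\log(1/\eta))$ probes yield affine functions whose minimum $G_z$ satisfies
$$G_z-\Phi_z\le v(z)+\eta\quad\text{on }[0,1]^K.\tag{8}$$

Start the ellipsoid method with a ball that contains $[0,1]^K$ and has the same center. If the current center $c$ lies outside $[0,1]^K$, cut parallel to a violated facet. Otherwise, probe at $c$. The concave function $F:=\ell-\Phi_z$ then satisfies $F(c)\le v(z)$. If $\nabla F(c)=0$, then (8) holds and we stop. If not, keep the halfspace $\nabla F(c)^\top(s-c)\ge0$, which contains all points with $F(s)>v(z)$.

All points of $[0,1]^K$ at which the final function $G_z-\Phi_z$ exceeds $v(z)$ survive every cut. On $[0,1]^K$, this function is Lipschitz with constant $3K\kappa$ in the maximum norm. If (8) fails, the surviving points therefore include a cube of side length $\eta/(3K\kappa)$. After $\mathcal O(\log(1/\eta))$ steps, the volume of the ellipsoid is too small for this, which proves (8).

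Let $S$ consist of the solutions found for all $z\in Z$. Fix $s^*\in[0,1]^K$ and $x\in X$. The point $z^*:=s^*-\nabla u_x(s^*)/\kappa$ lies in $[-1,2]^K$, so some $z\in Z$ has $\frac\kappa2\|z-z^*\|^2\le\eta$. Bounding $u$ by the tangent of $u_x$ at $s^*$ gives, for all $s\in[0,1]^K$,
$$\begin{aligned}u(s)-\Phi_z(s)&\le u_x(s^*)-\Phi_z(s^*)+\kappa(z-z^*)^\top(s-s^*)-\tfrac\kappa2\|s-s^*\|^2\\&\le u_x(s^*)-\Phi_z(s^*)+\eta.\end{aligned}$$
Thus, $v(z)\le u_x(s^*)+\delta-\Phi_z(s^*)+\eta$. By (8), we obtain $\min_{y\in S}u_y(s^*)\le G_z(s^*)\le u_x(s^*)+\delta+2\eta$. □

**Theorem 3** *For constant $K$ and under the $K$-parameter version of Assumption 1, a $((1+\varepsilon)\beta)$-approximation can be computed with polynomial additional time and*
$$\mathcal O\bigg(\Big(\frac{d^K}{\sqrt\varepsilon}\cdot\log\frac{2\beta\,\mathrm{UB}}{\varepsilon\,\mathrm{LB}}\Big)^K\cdot\log\frac2\varepsilon\bigg)$$
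*calls to $\mathrm{ALG}_\beta$.*

*Proof* Apply Proposition 3 to each of the $\mathcal O((d^K\Lambda)^K)$ cubes. Lemma 4 with $\gamma=\beta e^{6\eta}$ shows that the approximation factor is at most $\beta e^{8\eta}\le(1+\varepsilon)\beta$ everywhere. □

We do not claim that Theorem 3 is tight. However, the exponent $K/2$ cannot be lowered, and a logarithmic dependence on $d$ is possible only for one parameter.

**Example 2** Take the instance of Theorem 2 with $d=\beta=1$ and a fixed $R$, and form the value functions $\prod_{i=1}^Kf_{1/2,z_i}(\lambda_i)$ for $z\in Z^K$. Choosing each $\lambda_i$ as in that proof shows that a $(1+\varepsilon)$-approximation needs all $\Omega(\varepsilon^{-K/2})$ of them.

Next, let $K=2$ and minimize $f_i(\lambda)=\lambda_1^i\lambda_2^{i^2}$ over the integers $0\le i\le\sqrt d$. Here, $\mathrm{LB}=\mathrm{UB}=1$. At $\lambda=(c^{-2j},c)$, we have $f_i/f_j=c^{(i-j)^2}$. Choosing $c>\alpha$ shows that every $\alpha$-approximation contains all solutions, and there are more than $\sqrt d$ of them.

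## 6 Applications

In many applications, the value of a solution is a sum of explicitly given element costs. For one parameter, this structure lets us admit negative coefficients despite Example 1. The reduction uses the one-circle argument from real root isolation (see Krandick and Mehlhorn 2006).

**Theorem 4** *Let $X\subseteq\{0,\dots,U\}^N$ and $f_x(\lambda)=\sum_{e=1}^Nx_ec_e(\lambda)$. Suppose that the $c_e$ are given integer polynomials of degree at most $d$ that are nonnegative on a closed interval $I$ with rational or infinite endpoints. Let $\tau\ge1$ be such that $2^\tau$ bounds the absolute values of their coefficients and of the numerators and denominators of the finite endpoints. If $\mathrm{ALG}_\beta$ is available for all rational $\lambda\in I$, then a $((1+\varepsilon)\beta)$-approximation can be computed with*
$$\mathcal O\Big(\frac{Nd\log(2d)}{\sqrt\varepsilon}\cdot\big(\tau d^5+\log(NU)\big)\Big)$$
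*calls and additional time polynomial in the input size, $d$, and $1/\varepsilon$.*

*Proof* Let $\mathcal Z$ consist of $0$, the finite endpoints of $I$, and the complex zeros of all nonzero $c_e$. Each element of $\mathcal Z$ is a zero of an integer polynomial of degree at most $d$ with coefficients bounded by $2^\tau$. All zeros of such a polynomial have modulus at most $2^{\tau+1}$.

For $z_1,\dots,z_4\in\mathcal Z$, multiply $z_1+z_2-z_3-z_4$ by the four leading coefficients. The result is an algebraic integer of degree at most $d^4$ whose conjugates have modulus at most $2^{5\tau+3}$. If it is nonzero, its norm is a nonzero integer, so $|z_1+z_2-z_3-z_4|\ge2^{-8\tau d^4}$. Since $\mathcal Z$ is closed under complex conjugation, every nonzero number $\operatorname{Re}z-\operatorname{Re}z'$ or $\operatorname{Im}z$ with $z,z'\in\mathcal Z$ has absolute value at least $\rho:=2^{-8\tau d^4-1}$.

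Cut $I$ at the real parts of the elements of $\mathcal Z$. This gives $\mathcal O(Nd)$ pieces, and by continuity it suffices to cover their interiors. On a bounded piece $[a,b]$, substitute $\lambda=(a+b\mu)/(1+\mu)$ with $\mu>0$. If $c_e\neq0$ has leading coefficient $\gamma_e$, then
$$\tilde c_e(\mu):=(1+\mu)^dc_e(\lambda)=\gamma_e(1+\mu)^{d-\deg c_e}\prod_z\big((a-z)+(b-z)\mu\big),$$
where $z$ runs over the zeros of $c_e$ with multiplicity. No real part lies in $(a,b)$. A real zero therefore contributes a factor whose nonzero coefficients have the same sign. A conjugate pair contributes
$$|a-z|^2+2\big((a-\operatorname{Re}z)(b-\operatorname{Re}z)+(\operatorname{Im}z)^2\big)\mu+|b-z|^2\mu^2,$$
whose coefficients are nonnegative. Hence, all nonzero coefficients of $\tilde c_e$ have the same sign, which is positive because $c_e\ge0$ on $[a,b]$. No cancellation occurs in the product, so these coefficients are at least $\rho^d$. Their sum is $2^{\mathcal O(\tau d)}$.

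On an unbounded piece with endpoint $a$, substitute $\lambda=a\pm\mu$. Up to sign, the factors are then $\mu+|a-z|$ and $\mu^2+2|a-\operatorname{Re}z|\mu+|a-z|^2$, and the same conclusions hold.

On every piece, the polynomials $\sum_ex_e\tilde c_e$ thus have nonnegative coefficients with $\log(\mathrm{UB}/\mathrm{LB})=\mathcal O(\tau d^5+\log(NU))$. They differ from the $f_x$ by a common positive factor. Applying Theorem 1 to each piece gives the stated number of calls.

It remains to deal with irrational endpoints and coefficients. The analysis in Sect. 3 is valid for real coefficients. It only needs each call to be made at a sufficiently accurate value of $\mu$ or, for $x_0$, at a sufficiently extreme one. We choose values that correspond to rational $\lambda$, where both the call and the comparison with $x_0$ can be performed exactly. The zeros of an integer polynomial can be approximated to $k$ bits in time polynomial in its encoding length and $k$ (Pan 2002). By the bound $\rho$, polynomially many bits suffice to order the cut points and to decide which of the differences above vanish. They also suffice to find the rational values of $\lambda$ and to compute the coefficients of $\tilde c_e$ to the relative accuracy needed in a probe. □

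**Shortest paths, assignments, and minimum cost flows** Consider a graph with $n$ nodes whose arc costs are polynomials of degree at most $d$ with coefficients in $\{0,\dots,C\}$. For simple paths and assignments, we can take $\mathrm{LB}=1$ and $\mathrm{UB}=n(d+1)C$. Corollary 1 yields an FPTAS that solves $\mathcal O(\varepsilon^{-1/2}\log(2d)\log(ndC))$ non-parametric instances. For integral minimum cost flows with $N$ arcs and integral capacities at most $U$, the same holds with $NU$ in place of $n$. If the coefficient of $\lambda^j$ is a payment in period $j$, the output covers all discount factors at once, and its size is polylogarithmic in the horizon. By Theorem 4, all three problems also have an FPTAS for arbitrary integer polynomial costs that are nonnegative on $I$.

**Minimum ratio cycles** Let the cost and the transit time of each arc be affine in $\lambda>0$, with coefficients in $\{0,\dots,C\}$ and no transit time identically zero. The cost-to-time ratio of a simple cycle satisfies Assumption 1 with $d=1$, $\mathrm{LB}=1$, and $\mathrm{UB}=2nC$. For fixed $\lambda$, a minimum ratio cycle can be found in polynomial time (Megiddo 1979). We obtain an FPTAS with $\mathcal O(\varepsilon^{-1/2}\log(nC))$ calls.

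**Metric traveling salesman problem** Let the edge lengths be integer polynomials that form a metric for every $\lambda\in I$. The coefficients of the individual powers of $\lambda$ need not satisfy the triangle inequality, since we only solve instances that belong to values $\lambda\in I$. With the $\frac32$-approximation algorithm of Christofides (1976), Theorem 4 yields a $(\frac32+\varepsilon)$-approximation in polynomial time. If all coefficients lie in $\{0,\dots,C\}$ and $I=[0,\infty)$, Theorem 1 reduces the number of calls to $\mathcal O(\varepsilon^{-1/2}\log(2d)\log(ndC))$.
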